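# Tails of distributions characterized by power-mixture equations: a sharp lower bound and a stability threshold for the gamma law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Lin and Stoyanov gave conditions under which functional equations of power-mixture type have a unique solution with a given mean and finite variance. These equations include the Pitman–Yor equation $Z\stackrel{d}{=}X+TZ$. We ask how much can be added about the tail of the solution when $0\le T\le1$ and $0<\mathsf E[T]<1$.

First, the solution always satisfies $\mathsf P[X>x]\ge\exp(-xC^{\log^*x})$ for large $x$, where $\log^*$ is the iterated logarithm. For a bounded mixing variable we find the exact order of $\log\mathsf P[X>x]$.

Second, the Pitman–Yor equation with a beta$(1,a)$ variable $T$ characterizes the gamma law of shape $a$. We show that the stability of this characterization changes at a number $a_c\in(11,12)$. For $a<a_c$, a perturbation of $T$ that is small in weighted total variation gives a density whose ratio to a gamma density is uniformly close to 1. For $a>a_c$, arbitrarily small smooth perturbations, generic in the sense of Baire, leave a relative error in the tail of at least $\delta(a)>0$. The case $a=a_c$ remains open.

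## 1. Introduction

Let $X\ge0$ have distribution $F$ and Laplace–Stieltjes transform $\hat F$. The equations in Theorems 1–5 of Hu, Lin and Stoyanov [8] can all be written, with a suitable mixing variable $A\ge 0$, as
$$\hat F(s)=\mathsf E\big[e^{-A\sigma(s)}\big],\qquad \sigma(s)=\mathsf E\Big[\frac{1-\hat F(Ts)}{T}\Big],\qquad s\ge0. \tag{1}$$
The quotient is defined by continuity at $T=0$. If $\mathsf E[A]=1$, $\mathsf E[A^2]<\infty$, $T\ge0$ and $\mathsf E[T]<1$, then (1) has exactly one solution with a prescribed positive mean and finite variance [8, Corollary 1].

The choice $A=1$ gives the equation of Pitman and Yor [12],
$$Z\stackrel{d}{=}X+TZ, \tag{2}$$
where $Z$ is the length-biased version of $X$ and the variables on the right are independent. If $T$ has density $a(1-t)^{a-1}$ on $(0,1)$, the solution of (2) is a gamma law of shape $a$ [8, Example 2(c)].

We consider two ways of improving these results. One is to replace "finite variance" by the strongest possible tail estimate. The other is to turn the gamma characterization into a stability theorem, so that a nearly beta $T$ forces a nearly gamma tail. We find how far each improvement can go.

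The closest earlier result is due to Iksanov [9, Proposition 1.4]. For (2) with $T>0$, he proved that some exponential moment is finite if and only if $T\le1$, and that all are finite if $\operatorname{ess\,sup}T<1$. Theorem 1 below gives the order of the logarithmic tail and a necessary and sufficient condition for the latter property.

Alsmeyer and Dyszewski [1] study thin tails of fixed points of smoothing transforms. Their general formulas allow only one weight to be near 1, whereas here arbitrarily many may be. Buraczewski, Dyszewski, Iksanov and Marynych [6] derive gamma-like tails of perpetuities from the tail of the additive term. In (2) that term is the unknown itself.

Two ideas have precedents in other subjects. Sums of quantiles along a rapidly growing sequence appear in the explosion criterion of Amini, Devroye, Griffiths and Olver [2]. Complex characteristic roots produce oscillating blow-up for the equation $y^{(n)}=y^k$ with suitable $k>1$. This was shown for large $n$ by Kozlov [11], and for $n\ge12$ in [3, 4] and the work cited there. Our threshold has the same spectral origin.

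Section 2 states the results and Section 3 illustrates them. Section 4 contains five lemmas, Section 5 the proofs of the theorems, and Section 6 some open questions.

## 2. Formulation of the problem. Main results

We assume throughout that
$$A\ge0,\quad \mathsf E[A]=1,\quad \mathsf E[A^2]<\infty,\quad 0\le T\le1,\quad 0<\mathsf E[T]<1. \tag{3}$$
Positive multiples of a solution are solutions, so we let $X$ be the solution with mean 1 and finite variance. The letter $C$ denotes constants that may change from line to line.

Put $y_0=1$, $y_{n+1}=e^{y_n}$ and $\log^*x=\#\{n\ge1:y_n\le x\}$, with $\log^*\infty=\infty$. Define
$$\tau_n=\max\{t:\mathsf P[T\ge t]\ge1/y_n\},\qquad \Theta(x)=\prod_{1\le n\le\log^*x,\ \tau_n>0}\frac1{\tau_n}. \tag{4}$$
The quantiles $\tau_n$ increase to $\theta:=\operatorname{ess\,sup}T\in(0,1]$.

**Theorem 1.** *Assume (3) and let $X$ solve (1). Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of*
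$$\frac{-\log\mathsf P[X>x]}{x\,\Theta(x)}\qquad\text{as }x\to\infty.$$

*(i) We have $\kappa_+\le\theta^{-2}\kappa_-<\infty$. In particular, the limit exists if $\theta=1$.*

*(ii) If $A$ is bounded, as it is for (2), then $\kappa_->0$.*

**Corollary 1.** *Under (3), $\mathsf P[X>x]\ge\exp(-xC^{\log^*x})$ for all large $x$. Hence $X$ cannot be bounded, half-normal, or a multiple of a Poisson variable. If $A$ is bounded, then all exponential moments of $X$ are finite if and only if*
$$\int_0^1\log^*\frac1{\mathsf P[T\ge t]}\,dt=\infty.$$

We turn to precise asymptotics for (2). Let $T_a$ have density $a(1-t)^{a-1}$ on $(0,1)$. Write $f_{a,b}$ and $\bar F_{a,b}$ for the density and the tail of the gamma law with shape $a$ and scale $b$. Put
$$Q_a(z)=\frac{\Gamma(a+z)}{\Gamma(a+1)\Gamma(z)},\qquad\text{so that}\quad \mathsf E[T_a^{z-1}]=\frac1{Q_a(z)}\quad(\operatorname{Re}z>0). \tag{5}$$
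Let $a_c$ be the least $a>0$ for which $Q_a(z)=1$ has a purely imaginary root. Lemma 1 shows that $11<a_c<12$. Numerically, $a_c\approx11.4$.

For a signed measure $\nu$ on $(0,1)$, set
$$\|\nu\|=\int_0^1t^{-1}(1-t)^{-a-1/2}\,|\nu|(dt). \tag{6}$$

**Theorem 2.** *Let $0<a<a_c$. There are $\eta,\varepsilon,C>0$, depending only on $a$, with the following property. Suppose that $0<T<1$ and that the laws of $T$ and $T_a$ differ by a measure $\nu$ with $\|\nu\|\le\eta$. Then the solution of (2) has a density $f$, and for some $b>0$ with $|ab-1|\le C\|\nu\|$,*
$$\Big|\frac{f(x)}{f_{a,b}(x)}-1\Big|\le\frac{C\|\nu\|}{(1+x)^{\varepsilon}},\qquad x>0. \tag{7}$$

The negative result above $a_c$ is not confined to a neighbourhood of $T_a$. Suppose only that $0<T<1$ and that, on some interval $(t^*,1)$, the law of $T$ has a density with
$$f_T(t)\sim c\,a(1-t)^{a-1}\quad\text{as }t\uparrow1,\qquad c>0. \tag{8}$$
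Call the tail of $X$ *gamma-like* if $e^{x/b}\,\mathsf P[X>x]$ is regularly varying for some $b>0$. By Lemma 5, a gamma-like tail under (8) must be asymptotic to $\bar F_{a,b}/c$.

Let $J\subset(0,1)$ be a nondegenerate compact interval on which the law of $T$ dominates $\eta\,dt$ for some $\eta>0$. Let $\mathcal V$ be the set of smooth real functions $\varphi$ supported in $J$ with $\int\varphi=0$ and $\max|\varphi|<\eta$. With the $C^\infty$ topology, $\mathcal V$ is a Baire space. Let $T_\varphi$ have law $\mathsf P[T\in dt]+\varphi(t)\,dt$, and let $X_\varphi$ be the corresponding solution of (2).

**Theorem 3.** *Let $a>a_c$. There is $\delta>0$, depending only on $a$, such that for every $T,J,\eta$ as above and all $\varphi$ in a dense $G_\delta$ subset of $\mathcal V$,*
$$\inf_{b>0}\ \limsup_{x\to\infty}\Big|\frac{c\,\mathsf P[X_\varphi>x]}{\bar F_{a,b}(x)}-1\Big|\ge\delta. \tag{9}$$
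*For these $\varphi$, the tail of $X_\varphi$ is not gamma-like.*

## 3. Examples

**Example 1.** Let $T=p\in(0,1)$ in (2). Then $X$ is the martingale limit of a Galton–Watson process with Poisson$(1/p)$ offspring. Theorem 1 gives $-\log\mathsf P[X>x]\asymp x\,p^{-\log^*x}$. So the form of the bound in Corollary 1 is optimal.

**Example 2.** Let $T$ take the values $1/4$ and $1-1/n$, $n\ge2$, with $\mathsf P[T\ge1-1/n]=1/y_n$. Then $\tau_n=1-1/n$ for $n\ge2$, and the solution of (2) satisfies
$$-\log\mathsf P[X>x]\sim\kappa\,x\log^*x\qquad\text{for some }\kappa\in(0,\infty).$$
All exponential moments are finite although $\operatorname{ess\,sup}T=1$. Thus Iksanov's sufficient condition is not necessary.

**Example 3.** In (2), give $T$ the density $a(1-t)^{a-1}+\varphi(t)$, where $\varphi$ is smooth, supported in $[1/4,1/2]$, and has integral zero. By Theorem 1, $\log\mathsf P[X>x]\sim-x/b$ for some $b>0$.

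(a) If $a=11$, then $\mathsf P[X>x]\sim\bar F_{11,b}(x)$ for every sufficiently small $\varphi$.

(b) If $a=12$, there are arbitrarily small $\varphi$ for which $\mathsf P[X>x]\sim Cx^\rho e^{-x/b}$ fails for all $C,b>0$ and all real $\rho$.

## 4. Five lemmas

Theorem 1(ii), whose proof uses none of the lemmas, shows that a solution of (2) has a moment generating function $\Phi(s)=\sum g_ns^n$ with radius of convergence $r>0$. Analytic continuation of (1) gives
$$\log\Phi(s)=\mathsf E\Big[\frac{\Phi(Ts)-1}{T}\Big],\qquad0\le s<r. \tag{10}$$
With $t_k=\mathsf E[T^k]$ and $g_0=1$, this is equivalent to
$$ng_n=\sum_{k=1}^nk\,t_{k-1}\,g_k\,g_{n-k},\qquad n\ge1. \tag{11}$$
Since $t_{n-1}<1$ for $n\ge2$, the mean $g_1$ determines all the coefficients.

**Lemma 1.** *We have $11<a_c<12$. If $0<a<a_c$, the simple root $z=1$ is the only root of $Q_a(z)=1$ with $\operatorname{Re}z\ge0$. If $a>a_c$, there is a nonreal root with $0<\operatorname{Re}z<1$.*

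**Proof.** By (5) and $Q_a(0)=0$, the root $z=1$ is simple. It is the only root in $[0,\infty)$ and the only one with $\operatorname{Re}z\ge1$.

For $\operatorname{Re}z\ge0$ and $\operatorname{Im}z>0$, the argument
$$\arg Q_a(z)=\int_0^a\operatorname{Im}\frac{\Gamma'}{\Gamma}(z+t)\,dt$$
is positive and increases with $a$. At $a=2$ it equals $\arg z+\arg(z+1)<\pi$. So there are no further roots with $\operatorname{Re}z\ge0$ when $a\le2$.

Let $a\ge2$. The function
$$|Q_a(i\omega)|^2=\frac{\omega^2}{a^2}\prod_{k\ge0}\frac{1+\omega^2/(k+1)^2}{1+\omega^2/(k+a)^2}$$
increases strictly in $\omega>0$ and is at least $\omega^2(1+\omega^2)/a^2$. Hence it equals 1 at exactly one point $\omega=\omega(a)$, and $\omega^2<a$.

At $z=i\omega(a)$, put
$$p=\partial_z\log Q_a=\sum_{k\ge0}\Big(\frac1{k+z}-\frac1{k+a+z}\Big),$$
$$q=\partial_a\log Q_a=\sum_{k\ge0}\Big(\frac1{k+a}-\frac1{k+a+z}\Big)-\frac1a.$$
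Termwise comparison gives $\operatorname{Im}p<0<\operatorname{Im}q$. The function $t/(t^2+\omega^2)$ decreases for $t\ge\lfloor a\rfloor>\omega$, so
$$\operatorname{Re}p\ge\sum_{k<\lfloor a\rfloor}\frac{k}{k^2+\omega^2}>0.$$
Also
$$\operatorname{Re}q<a\sum_{k\ge0}(k+a)^{-3}-\frac1a\le\frac1{a^2}-\frac1{2a}\le0.$$

These signs have two consequences. First, a root on the imaginary axis is simple and moves to the right as $a$ increases, because $\operatorname{Re}(-q/p)>0$. Second, $\vartheta(a):=\arg Q_a(i\omega(a))$ increases strictly. Indeed, differentiating $\log Q_a(i\omega(a))=i\vartheta(a)$ gives
$$\omega'=\operatorname{Re}q/\operatorname{Im}p>0,\qquad \vartheta'=\operatorname{Im}q+\omega'\operatorname{Re}p>0.$$

For integer $a$ we have $Q_a(z)=z(z+1)\cdots(z+a-1)/a!$. Its argument at $i\omega$ is $\pi/2+\sum_{k=1}^{a-1}\arctan(\omega/k)$, which increases with $\omega$. Direct evaluation gives
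$$|Q_{11}(2.05i)|^2>1.13,\qquad\arg Q_{11}(2.05i)<6.25,$$
$$|Q_{12}(2i)|^2<0.84,\qquad\arg Q_{12}(2i)>6.33.$$
Thus $\vartheta(11)<2\pi<\vartheta(12)$, and $a_c\in(11,12)$ is the solution of $\vartheta(a)=2\pi$.

By Stirling's formula, the roots with $\operatorname{Re}z\ge0$ are bounded locally uniformly in $a$. By Rouché's theorem, their number changes only through crossings of the imaginary axis. The first crossing occurs at $a_c$, and every crossing is to the right. ∎

We shall use the variable $\xi=s/(1-s)$ and the operator
$$Kv(\xi)=\mathsf E\big[v(T_a\xi)/T_a\big].$$
Note that $K$ fixes the function $\xi$.

**Lemma 2.** *For $0<s<1$, whenever either side converges absolutely,*
$$\mathsf E\Big[\frac{(1-T_as)^{-a}}{T_a}\,v\Big(\frac{T_as}{1-T_as}\Big)\Big]=Kv(\xi). \tag{12}$$
*In particular, $K$ maps $\xi(1+\xi)^{-a-1}$ to $\xi/(1+\xi)$.*

**Proof.** Substitute $u=t(1-s)/(1-ts)$. Then $ts/(1-ts)=u\xi$ and
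$$(1-u)^{a-1}\frac{du}{u}=(1-ts)^{-a}(1-t)^{a-1}\frac{dt}{t}.$$
This proves (12). For $v(\xi)=\xi(1+\xi)^{-a-1}=s(1-s)^a$, the left side of (12) equals $s$. ∎

The map $s\mapsto\xi$ takes $\Sigma=\{|\arg(1-s)|<3\pi/4\}$ onto $\Omega=\{|\arg(1+\xi)|<3\pi/4\}$. Both domains are star-shaped about 0. We shall use the elementary bound
$$|u+w|\ge(u+|w|)/3\qquad(u\ge0,\ |\arg w|\le3\pi/4). \tag{13}$$

For $a<a_c$, Lemma 1 and Stirling's formula allow us to fix $0<\varepsilon<\min(a,1)/4$ so that 1 is the only root of $Q_a=1$ in $\operatorname{Re}z\ge-3\varepsilon$. For $j=1,2$, let $\mathcal H_j$ be the Banach space of analytic functions on $\Omega$ with finite norm
$$\|v\|_j=\sup_{\xi\in\Omega\setminus\{0\}}\frac{|v(\xi)|}{\min(|\xi|^j,|\xi|^{-\varepsilon})}.$$

**Lemma 3.** *If $a<a_c$, there is a bounded linear operator $U:\mathcal H_2\to\mathcal H_1$ with $(I-K)U=K$. It preserves the property of being real on $(0,\infty)$.*

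**Proof.** Let $u$ be the renewal density of $-\log T_a$, that is, the sum of the positive convolution powers of its density. Put $m=\mathsf E[-\log T_a]=Q_a'(1)$ and $k(y)=e^y(u(y)-1/m)$. For $\operatorname{Re}z>1$,
$$\int_0^\infty e^{-zy}k(y)\,dy=\frac1{Q_a(z)-1}-\frac1{m(z-1)}.$$
The right side is analytic in $\operatorname{Re}z>-3\varepsilon$. By Stirling's formula, its derivative is $O(|z|^{-1-\min(a,1)})$. We may therefore invert the Laplace transform of $yk(y)$ and move the contour to $\operatorname{Re}z=-2\varepsilon$. This gives $|yk(y)|\le Ce^{-2\varepsilon y}$ almost everywhere. Since $k$ is integrable near 0,
$$\int_0^\infty e^{\varepsilon y}|k(y)|\,dy<\infty. \tag{14}$$

For $v\in\mathcal H_2$, the series
$$\sum_{j\ge1}K^jv(\xi)=\int_0^\infty v(\xi e^{-y})e^yu(y)\,dy$$
converges absolutely, because $|v(\xi)|\le\|v\|_2|\xi|^2$ and $\mathsf E[T_a]<1$. Define $Uv$ by subtracting from it the linear function $(\xi/m)\int_0^\infty v(w)w^{-2}dw$. Since $K$ fixes $\xi$, we have $(I-K)Uv=Kv$.

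By Cauchy's theorem,
$$Uv(\xi)=\int_0^\infty v(\xi e^{-y})k(y)\,dy-\frac\xi m\int_0^\infty\frac{v(\xi+w)}{(\xi+w)^2}\,dw.$$
By (14), the first term has modulus at most $C\|v\|_2\min(|\xi|^2,|\xi|^{-\varepsilon})$. The second integrand has modulus at most $\|v\|_2\min(1,|\xi+w|^{-2-\varepsilon})$. By (13), its integral is bounded by $C\|v\|_2\min(1,|\xi|^{-1-\varepsilon})$. Hence $\|Uv\|_1\le C\|v\|_2$. ∎

The next lemma is standard. It is the Laplace-transform version of the transfer principle of Flajolet and Odlyzko [7].

**Lemma 4.** *Let $H$ be analytic in $|\arg w|<3\pi/4$ with $|H(w)|\le M|w|^{-\rho}$, where $\rho>0$. Then $H$ is the Laplace transform of a continuous function $h$ on $(0,\infty)$ with $|h(x)|\le C_\rho Mx^{\rho-1}$.*

**Proof.** Put $h(x)=(2\pi i)^{-1}\int e^{wx}H(w)\,dw$. The contour consists of the rays $\arg w=\pm2\pi/3$, $|w|\ge d$, joined by the circular arc through $d$. The integral does not depend on $d>0$, and $d=1/x$ gives the bound. For real $w_0>d$, Fubini's theorem and Cauchy's formula give $\int_0^\infty e^{-w_0x}h(x)\,dx=H(w_0)$. ∎

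**Lemma 5.** *Assume (8) and let $X$ solve (2). If $e^{x/b}\,\mathsf P[X>x]$ is regularly varying, then $\mathsf P[X>x]\sim\bar F_{a,b}(x)/c$.*

**Proof.** We use the uniform convergence theorem, Potter's bounds and Karamata's theorem [5, Chapter 1]. Rescale $X$ so that $b=1$, and let $V(x)=e^x\mathsf P[X>x]$ have index $\rho-1$. Then
$$g_n=\int_0^\infty V(x)\frac{x^{n-1}e^{-x}}{(n-1)!}\,dx\sim V(n).$$
By (8), $t_{k-1}\sim c\,\Gamma(a+1)k^{-a}$. So $q_k=kt_{k-1}g_k$ is regularly varying with index $\rho-a$, and (11) reads $ng_n=\sum_{k=1}^nq_kg_{n-k}$.

If $\rho>a$, the terms with $n/3\le k\le2n/3$ contribute at least a constant times $nq_ng_n$. This is impossible, since $q_n\to\infty$.

If $\rho<a$, then $q_k\to0$, so the terms with $k\le n/2$ contribute $o(ng_n)$. The others contribute at most $Cn^{1-a}g_n\sum_{j\le n}g_j=o(ng_n)$. This is also impossible.

Hence $\rho=a$, the sequence $q_n$ is slowly varying, and the sum is asymptotic to $q_n\,ng_n/a$. Therefore $q_n\to a$, which means that $V(n)\sim n^{a-1}/(c\,\Gamma(a))$. ∎

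## 5. Proofs of the main results

**Proof of Theorem 1.**

*Step 1 (Lower bound for the tail).* Equation (1) says that $X\stackrel d=S(A)$, where $S$ is a subordinator with Laplace exponent $\sigma$, independent of $A$. Let $t,u>0$. Since $T\le1$, the jumps of $S$ larger than $tu$ occur at rate at least
$$\lambda=\mathsf P[T\ge t]\,\mathsf P[X>u]\le1.$$
Requiring $k$ such jumps before time 1 gives
$$\mathsf P[X>ktu]\ge\mathsf P[A\ge1]\,e^{-1}(\lambda/k)^k,\qquad k\ge1. \tag{15}$$
Here $\mathsf P[A\ge1]>0$. In particular, $\ell(x)=-x^{-1}\log\mathsf P[X>x]$ is finite for all $x>0$.

Let $w$ be large, with $y_n\le w<y_{n+1}$, and let $w^4\le x\le e^{4w}$. Apply (15) with $u=w^2$, $t=\tau_{n+1}$ and $k=\lceil x/(tu)\rceil$. We have
$$\mathsf P[T\ge t]\ge e^{-w},\qquad k\le(1+w^{-2})\frac{x}{tu}\le e^{4w}.$$
Hence $x\ell(x)\le k\,(w^2\ell(w^2)+6w)$. Since $\Theta(e^w)=\Theta(w)/\tau_{n+1}$ and $\Theta\ge1$,
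$$\frac{\ell(x)}{\Theta(e^w)}\le(1+w^{-2})\Big(\frac{\ell(w^2)}{\Theta(w)}+\frac6w\Big),\qquad w^4\le x\le e^{4w}. \tag{16}$$

Taking $x=e^{2w}$ lets us iterate (16) along $w,e^w,e^{e^w},\dots$, with summable errors. The corresponding ranges of $x$ cover a half-line. In (16) we also have $\Theta(e^w)\le\Theta(x)/\tau_{n+1}$. Therefore, for every large $w$,
$$\kappa_+\le\frac{1+C/w}{\theta}\Big(\frac{\ell(w^2)}{\Theta(w)}+\frac Cw\Big)<\infty.$$
Finally, $\Theta(w)\ge\tau_{n+1}\Theta(w^2)$. Taking the lower limit as $w\to\infty$ proves (i).

*Step 2 (Upper bound for the tail).* By the proof of Theorem 1 in [8], $F$ is the weak limit of the iterates of (1) started from a certain two-point law with mean 1. Let $M\ge1$ bound both this law and $A$. The iterates have entire moment generating functions $\Phi_j$, with
$$\Phi_{j+1}(s)=\mathsf E\big[e^{A\psi_j(s)}\big],\qquad\psi_j(s)=\mathsf E\Big[\frac{\Phi_j(Ts)-1}{T}\Big].$$

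Put $B=4M^2/(1-\mathsf E[T])$. We claim that $\Phi_j(s)\le1+s+Bs^2$ on $[0,1/B]$. This holds for $j=0$ because $e^u\le1+u+u^2$ on $[0,1]$. If it holds for $j$, then $\psi_j(s)\le s+B\,\mathsf E[T]s^2\le2s$. Consequently,
$$\Phi_{j+1}(s)\le1+\psi_j(s)+M^2\psi_j(s)^2\le1+s+Bs^2.$$

Choose $n_0$ so that, for all $n\ge n_0$,
$$\tau_n\ge\theta/2,\qquad y_n\ge9,\qquad e^{M(2/\theta)^n}\le\sqrt{y_n},\qquad M(2\sqrt{y_n}/\theta+1)\le y_n/2.$$
Set $s_{n_0}=1/B$ and $s_{n+1}=s_n/\tau_{n+1}$. We show by induction on $j$ that
$$\Phi_j(s_n)\le\sqrt{y_n}\qquad\text{for all }n\ge n_0.$$
The cases $j=0$ and $n=n_0$ follow from the preceding bounds. By convexity, $(\Phi_j(ts)-1)/t$ increases with $t$. Also $\mathsf P[T>\tau_{n+1}]\le1/y_{n+1}$. Splitting the expectation at $\tau_{n+1}$ gives
$$\psi_j(s_{n+1})\le\frac{\Phi_j(s_n)}{\tau_{n+1}}+\frac{\Phi_j(s_{n+1})}{y_{n+1}}\le\frac{2\sqrt{y_n}}\theta+1.$$
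Thus $\Phi_{j+1}(s_{n+1})\le e^{y_n/2}=\sqrt{y_{n+1}}$, which completes the induction.

By Fatou's lemma and Markov's inequality, $\mathsf P[X>x]\le\sqrt x\,e^{-s_nx}$ for $y_n\le x<y_{n+1}$. In this range $s_n/\Theta(x)$ is a positive constant independent of $n$. This proves (ii). ∎

**Proof of Corollary 1.** The first assertion follows from Theorem 1(i) and $\Theta(x)\le C^{\log^*x}$.

For bounded $A$, Theorem 1 shows that all exponential moments are finite if and only if $\Theta$ is unbounded. This is equivalent to the divergence of
$$\sum_{n\ge1}(1-\tau_n)=\int_0^1\#\big\{n\ge1:y_n<1/\mathsf P[T\ge t]\big\}\,dt.$$
The integrand differs from $\log^*(1/\mathsf P[T\ge t])$ by at most 1, unless both are infinite. ∎

**Proof of Theorem 2.**

*Step 1 (Reduction).* Let $\nu$ be the law of $T$ minus that of $T_a$. For $v\in\mathcal H_1$ with $\|v\|_1\le1$, and for $s\in\Sigma$, put
$$\Phi_v(s)=(1-s)^{-a}e^{v(\xi)},\qquad R_v(\xi)=\int_0^1\frac{\Phi_v(ts)-1}{t}\,\nu(dt).$$
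The function $(1-s)^{-a}$ solves (10) with $T_a$ in place of $T$. By Lemma 2, $\Phi_v$ therefore solves (10) on $[0,1)$ provided that
$$(I-K)v=K(e^v-1-v)+R_v. \tag{17}$$

*Step 2 (The remainder).* By (13), $|1-ts|\ge(1-t)/3$ on $\Sigma$. Hence $|\Phi_v(ts)|\le C(1-t)^{-a}$, and $R_v$ is analytic on $\Omega$ with $|R_v|\le C\|\nu\|$. Since $\nu$ has total mass zero, $R_v$ vanishes to second order at 0. Schwarz's lemma gives $|R_v(\xi)|\le C\|\nu\||\xi|^2$.

Cauchy's estimate on the disc with centre $t$ and radius $3(1-t)/4$, together with the bound just obtained, gives
$$|\Phi_v(ts)-\Phi_v(t)|\le C(1-t)^{-a}\min\Big(1,\frac{|1-s|}{1-t}\Big)\le\frac{C|1-s|^{1/2}}{(1-t)^{a+1/2}}.$$
Put $d_v=\int(\Phi_v(t)-1)\,t^{-1}\nu(dt)$. Then $|R_v(\xi)-d_v|\le C\|\nu\||1+\xi|^{-1/2}$.

To remove the limit $d_v$, define
$$p(\xi)=\frac{\xi^2}{(2+\xi)(4+\xi)},\qquad q(\xi)=\frac\xi2\Big[(1+\xi/4)^{-a-1}-(1+\xi/2)^{-a-1}\Big].$$
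We have $q\in\mathcal H_2$. Since $K$ commutes with dilations, Lemma 2 gives $Kq=p$. The estimates above show that
$$|d_v|+\|R_v-d_vp\|_2\le C\|\nu\|.$$
Applied to $\Phi_v-\Phi_{\tilde v}$, the same estimates show that $d_v$ and $R_v-d_vp$ are Lipschitz in $v$ with constant $C\|\nu\|$.

*Step 3 (The fixed point).* Define
$$\mathcal Mv=U(e^v-1-v+d_vq)+(I+U)(R_v-d_vp).$$
By Lemma 3, every fixed point of $\mathcal M$ solves (17). On the unit ball of $\mathcal H_1$,
$$\|\mathcal Mv\|_1\le C(\|v\|_1^2+\|\nu\|),$$
$$\|\mathcal Mv-\mathcal M\tilde v\|_1\le C(\|v\|_1+\|\tilde v\|_1+\|\nu\|)\,\|v-\tilde v\|_1.$$
For small $\|\nu\|$, the map $\mathcal M$ is therefore a contraction of the ball of radius $2C\|\nu\|$. Its fixed point $v$ is real on $(0,\infty)$.

Put $1/b=\Phi_v'(0)=a+v'(0)$. Then $b>0$ and $|ab-1|\le C\|\nu\|$. By (11), $\Phi_v$ has the same Taylor coefficients as the moment generating function of $X/b$. The two functions thus agree for $\operatorname{Re}s<1$.

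*Step 4 (Inversion).* The measure $e^x\,\mathsf P[X/b\in dx]$ has Laplace transform
$$\Phi_v(1-w)=w^{-a}+H(w),\qquad H(w)=w^{-a}\big(e^{v(1/w-1)}-1\big).$$
In the sector $|\arg w|<3\pi/4$ we have $|H(w)|\le C\|\nu\||w|^{-a}\min(1,|w|^\varepsilon)$. Apply Lemma 4 with $\rho=a$ and with $\rho=a-\varepsilon$. It follows that the measure has density $x^{a-1}/\Gamma(a)+h(x)$, where
$$|h(x)|\le C\|\nu\|\,x^{a-1}\min(1,x^{-\varepsilon}).$$
Rescaling by $b$ gives (7). ∎

**Proof of Theorem 3.** We cover the set where (9) fails by countably many closed sets. If one of them had an interior point, the linearized equation would have a slowly growing solution for every perturbation in a large family. The two complex roots from Lemma 1 will rule this out.

*Step 1 (The model operator).* Let $z_1$ be a nonreal root given by Lemma 1. Choose $\gamma\in(0,\operatorname{Re}z_1)$ so that no root lies on $\operatorname{Re}z=\gamma$. Put
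$$\lambda=\inf_{\operatorname{Re}z=\gamma}|1-1/Q_a(z)|>0,\qquad\delta=\lambda Q_a(\gamma)/6<1.$$

For $s_1\in(0,1)$, let $\xi_1=s_1/(1-s_1)$, and let $\mathcal E_+$ be the complex space $L^2((\xi_1,\infty),\xi^{-2\gamma-1}d\xi)$. Its elements are extended by zero and are also regarded as functions of $s$. It contains all bounded measurable functions on $(s_1,1)$.

The operator $K$ maps $\mathcal E_+$ into itself and multiplies the Mellin transform $\int v(\xi)\xi^{-z-1}d\xi$ by $1/Q_a(z)$. Plancherel's theorem gives
$$\|K\|\le1/Q_a(\gamma),\qquad\|(I-K)v\|\ge\lambda\|v\|.$$
The Mellin transforms at $1,z_1,\bar z_1$ are linearly independent bounded functionals on $\mathcal E_+$. They vanish on the range of $I-K$, so this range has codimension at least 3.

Along a norm-continuous path of operators that are bounded below, the codimension of the range is constant [10, Chapter IV, §5]. We obtain the following statement, for any $s_1$.

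(∗) *If $\|K'-K\|\le\lambda/2$ on $\mathcal E_+$, then $\|(I-K')v\|\ge\lambda\|v\|/2$, and $I-K'$ has closed range of codimension at least 3.*

*Step 2 (The exceptional sets).* Let $\Phi_\varphi$ be the moment generating function of $X_\varphi$. For $N\ge2$, let $E_N$ consist of those $\varphi\in\mathcal V$ for which some $r\in[1/N,N]$ satisfies
$$|c(1-s)^a\Phi_\varphi(rs)-1|\le\delta,\qquad1-1/N\le s<1. \tag{18}$$
Such an $r$ must be the radius of convergence of $\Phi_\varphi$.

If (9) fails, the upper limit there is less than $\delta$ for some $b$. The formula
$$\Phi_\varphi(s)=1+s\int_0^\infty e^{sx}\,\mathsf P[X_\varphi>x]\,dx$$
then gives (18) with $r=1/b$ and $N$ large.

Suppose that $\varphi_j\in E_N$ and $\varphi_j\to\varphi$ in $\mathcal V$. Take any subsequence along which the radii $r_j$ converge, say to $r$. The series $\Phi_{\varphi_j}(r_js)$ have positive coefficients, so (18) bounds them locally uniformly in the unit disc. Their coefficients converge by (11). Hence they converge locally uniformly to $\Phi_\varphi(rs)$, which therefore satisfies (18). Thus $E_N$ is closed, and the radius is continuous on $E_N$.

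By Baire's theorem, it suffices to show that $E_N$ has empty interior. Suppose that $\varphi$ is an interior point. From now on write $T$ for $T_\varphi$, and put
$$\Psi(s)=\Phi_\varphi(rs)=\sum g_kr^ks^k.$$
Choose $s_1>\max(t^*,\max J,1-1/N)$ so that the ratio of the two sides of (8) is within $\delta$ of 1 on $(s_1,1)$.

For a function $W$ of $s$, define
$$L_WD(s)=\mathsf E\big[W(Ts)D(Ts)/T\big],\qquad L=L_\Psi.$$
When $D\in\mathcal E_+$, only values $T>s_1$ contribute. If $|c(1-s)^aW(s)-1|\le\delta$ on $(s_1,1)$, Lemma 2 gives $|L_WD-KD|\le3\delta K|D|$. So (∗) applies to the restriction of every such $L_W$ to $\mathcal E_+$.

*Step 3 (Linearization).* Take a smooth $\chi\ge0$ supported in $J$, and set $\varphi_h=\varphi-h\chi'$. For small $h>0$ we have $\varphi_h\in E_N$, and the corresponding radii satisfy $r_h\to r$. The moments of $T_{\varphi_h}$ are
$$t_k(h)=t_k+hk\int\chi(t)\,t^{k-1}dt.$$

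Use (11), with $g_1=1$, to define $g_n(h)$ for complex $h$. For small $h_1>0$ and $|h|\le h_1$, we have $|t_k(h)|\le t_k(h_1)<1$ when $k\ge1$. Induction gives $|g_n(h)|\le g_n(h_1)$. Since $r_{h_1}\to r$ as $h_1\downarrow0$, the function
$$\Lambda(h,s)=\log\Phi_{\varphi_h}(s)=\sum_{k\ge1}t_{k-1}(h)g_k(h)s^k$$
is jointly analytic near $\{0\}\times\{|s|<r\}$.

For small $h>0$, put
$$\Psi_h(s)=\Phi_{\varphi_h}(r_hs),\qquad \Delta_h=\log\Psi_h-\log\Psi,\qquad d_h=h+|r_h-r|.$$
Along some sequence $h\downarrow0$, the pair $(h,r_h-r)/d_h$ tends to $(\alpha,\beta)\ne(0,0)$. By Taylor's formula, $\Delta_h(s)/(sd_h)\to D(s)/s$ locally uniformly on $[0,1)$, where
$$D(s)=\alpha\,(\partial_h\Lambda)(0,rs)+\beta s\,(\partial_s\Lambda)(0,rs)=\beta s+O(s^2).$$

Write $\Psi_h-\Psi=W_h\Delta_h$, with $W_h$ between $\Psi$ and $\Psi_h$. Subtracting the two versions of (10) gives
$$\Delta_h=L_{W_h}\Delta_h+hB_h,\qquad B_h(s)=-\int\frac{\Psi_h(ts)-1}{t}\,\chi'(t)\,dt. \tag{19}$$
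On $[0,s_1]$ we have $|\Delta_h(s)|\le Cd_hs$. This part of $\Delta_h$, together with $hB_h$, contributes $O(d_h)$ to the right side of (19), uniformly in $s<1$.

On $(s_1,1)$, the function $\Delta_h$ is bounded by (18), so its restriction belongs to $\mathcal E_+$. By (∗), this restriction has norm $O(d_h)$. Fatou's lemma shows that the restriction of $D$ to $(s_1,1)$ belongs to $\mathcal E_+$. Dividing (19) by $d_h$ and passing to the limit gives
$$(I-L)D=\alpha B_0, \tag{20}$$
where $B_0$ is defined as in (19) with $\Psi$ in place of $\Psi_h$.

We claim that $\alpha\ne0$. Otherwise $D$ is a nonzero multiple of $s(\log\Psi)'$. Since $\gamma<1$, the Cauchy–Schwarz inequality gives
$$\int_{s_1}^1|D|\,\frac{ds}{s}\le\int_{\xi_1}^\infty|D|\,\frac{d\xi}{\xi^2}<\infty.$$
Then $\Psi$ would be bounded on $[0,1)$, contrary to (18).

*Step 4 (A proper subspace containing every $B_0$).* Let $\mathcal E_-$ consist of the functions $s^2u(s)$ with $u\in C[0,s_1]$, normed by $\max|u|$. For $\rho>0$, an equivalent norm is $\max e^{-\rho s}|u(s)|$. In this norm, $L$ acts on $\mathcal E_-$ with norm at most
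$$\mathsf E\Big[T\max_{0\le s\le s_1}\Psi(Ts)\,e^{-\rho(1-T)s}\Big].$$
By dominated convergence, this tends to $\mathsf E[T]<1$ as $\rho\to\infty$. So $I-L$ is invertible on $\mathcal E_-$.

Let $\mathcal E=\mathcal E_-\oplus\mathcal E_+$, viewed as a space of functions on $[0,1)$. The operator $L$ preserves $\mathcal E_+$. It sends the unit ball of $\mathcal E_-$, extended by zero, to functions that are uniformly bounded on $(s_1,1)$. Hence $L$ is bounded and block triangular on $\mathcal E$. The first diagonal block of $I-L$ is invertible, and the second is covered by (∗). Therefore $(I-L)\mathcal E$ is closed and has codimension at least 3.

Let $e_1(s)=s$ on $[0,s_1]$ and $e_1(s)=0$ elsewhere. Then $(I-L)e_1$ equals $-s\,\mathsf E[\Psi(Ts)-1]$ on $[0,s_1]$ and is bounded elsewhere, so it belongs to $\mathcal E$. Thus
$$\mathcal R=(I-L)\mathcal E+\mathbb C\,(I-L)e_1$$
is a closed proper subspace of $\mathcal E$, and it does not depend on $\chi$. Since $D-\beta e_1\in\mathcal E$ and $\alpha\neq0$, equation (20) gives $B_0\in\mathcal R$ for every $\chi$.

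*Step 5 (Contradiction).* Choose a nonzero bounded linear functional $\pi$ on $\mathcal E$ that vanishes on $\mathcal R$. Integration by parts gives
$$B_0(s)=\sum_{k\ge2}(k-1)g_kr^ks^k\int\chi(t)\,t^{k-2}dt.$$
This series converges in $\mathcal E$, because the monomials $s^k$, $k\ge2$, have bounded norms and $\max J<1$. Hence
$$\int\chi(t)\sum_{k\ge2}(k-1)g_kr^k\,\pi(s^k)\,t^{k-2}\,dt=0$$
for every smooth $\chi\ge0$ supported in $J$. The power series in $t$ therefore vanishes on $J$, and so vanishes identically. Since $g_k>0$, we obtain $\pi(s^k)=0$ for all $k\ge2$.

The functions $s^2u(s)$ with $u\in C[0,1]$ are dense in $\mathcal E$, and their norms are at most $C\max|u|$. By the Weierstrass theorem, the monomials $s^k$, $k\ge2$, span a dense subspace. Thus $\pi=0$, a contradiction.

Each $E_N$ is therefore closed and nowhere dense, and (9) holds on the dense $G_\delta$ set $\mathcal V\setminus\bigcup_NE_N$. The last assertion of the theorem follows from (9) and Lemma 5. ∎

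## 6. Concluding remarks

**Remark 1.** Theorem 1(ii) needs some restriction on $A$. For exponential $A$ and $T=p\in(0,1)$, the solution has an exponential tail [8, Example 1(b)], while $\Theta$ is unbounded.

**Remark 2.** For integer $a$ and $T=T_a$, equation (10) becomes $(s^{a-1}\log\Phi)^{(a)}=a!\,(\Phi-1)/s$. This explains the link with the blow-up problems in [3, 4, 11]. Those papers construct special oscillating solutions of a differential equation. Here the solution is unique up to scale once $T$ is given, so the irregular behaviour has to be produced by varying the law of $T$.

**Remark 3.** Theorem 2 is local. We have not decided whether (8) alone forces a gamma-like tail when $a<a_c$, nor what happens at $a=a_c$. Theorem 3 rests on a category argument, and it neither exhibits an explicit $\varphi$ nor describes the tail that replaces the gamma one. The complex roots suggest a factor periodic in $\log x$, but we have not proved this.

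## References

1. G. Alsmeyer, P. Dyszewski, Thin tails of fixed points of the nonhomogeneous smoothing transform. *Stochastic Process. Appl.* 127 (2017); arXiv:1510.06451.
2. O. Amini, L. Devroye, S. Griffiths, N. Olver, On explosions in heavy-tailed branching random walks. *Ann. Probab.* 41 (2013), 1864–1899.
3. I. V. Astashova, On power and non-power asymptotic behavior of positive solutions to Emden–Fowler type higher-order equations. *Adv. Difference Equ.* 2013:220.
4. I. V. Astashova, M. Yu. Vasilev, On nonpower-law behavior of blow-up solutions to Emden–Fowler type higher-order differential equations. *International Workshop QUALITDE-2018*, Tbilisi.
5. N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
6. D. Buraczewski, P. Dyszewski, A. Iksanov, A. Marynych, On perpetuities with gamma-like tails. *J. Appl. Probab.* 55 (2018); arXiv:1703.02330.
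7. P. Flajolet, A. Odlyzko, Singularity analysis of generating functions. *SIAM J. Discrete Math.* 3 (1990), 216–240.
8. C.-Y. Hu, G. D. Lin, J. M. Stoyanov, Characterization of probability distributions via functional equations of power-mixture type. arXiv:2009.09148 (2020).
9. A. M. Iksanov, On perpetuities related to the size-biased distributions. arXiv:math/0209012 (2002).
10. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
11. V. A. Kozlov, On Kneser solutions of higher order nonlinear ordinary differential equations. *Ark. Mat.* 37 (1999), 305–322.
12. J. Pitman, M. Yor, Infinitely divisible laws associated with hyperbolic functions. *Canad. J. Math.* 55 (2003), 292–330.
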